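# Controllable Uncertainty with Underlying Mixed-Integer Programs: Single-Level Reformulations with Few Binary Variables

Claude

*Autonomous unpublished manuscript*

**Abstract** In optimization under controllable uncertainty, the optimizer pays to fix some of $n$ uncertain costs at known hedging points. An adversary then picks the other costs from a polytope, and an underlying problem with non-negative costs and variables is solved. For binary queries with linear costs, Ley, Marx, Merkert, Niemann and Stiller wrote this three-level problem as one mixed integer program (MIP). They assumed budgeted uncertainty and an underlying linear program. We remove these two assumptions. If the underlying problem is any rational mixed-integer linear program with $p$ integer variables, bounded or not, an equivalent MIP with $n+O(np(p+\log n))$ binary variables can be built in polynomial time, whatever the size of the coefficients. If the $p$ variables are binary, $n(p+1)$ binary variables suffice. Assuming the non-uniform nondeterministic exponential time hypothesis, we also prove lower bounds that hold for infinitely many $p$. For $n$ polynomially bounded in $p$, mixed-binary reformulations of near-linear size need $(1-\varepsilon)np$ binary variables. For $n=2^{o(p)}$, every polynomial-time reformulation needs $\Omega(np)$ binary variables, or $\Omega(np/\log(np))$ integer variables if general integers are allowed.

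## 1 Introduction

### 1.1 Motivation

Controllable uncertainty [LMM+23] models decisions in which information or protection can be bought in advance. With known hedging points, the problem has three levels: the queries, the worst remaining scenario, and the underlying problem. Theorem 3.14 of [LMM+23] collapses these levels to a MIP whose only integer variables are the $n$ binary queries. Its proof dualizes the third level, which therefore has to be a linear program (LP). This excludes facility location, network design, lot sizing and most other integer models.

We ask how many integer variables a single-level reformulation needs when the underlying problem has $p$ integer variables of its own. A known route is to store $n$ solutions together with convex weights. Multiplying a solution by its weight requires the binary digits of the solution. For general integer variables bounded by $R$, the number of binary variables thus grows with $\log R$, and hence with the encoding length of the data. Our main result, Theorem 3.6, removes this dependence.

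| Underlying problem | Binary variables in the MIP | Source |
|---|---|---|
| LP, budgeted uncertainty | $n$ | [LMM+23] |
| $p$ binary variables | $n(p+1)$ | Theorem 3.1, adapting [HKW15] |
| $p$ integer variables in $[-R,R]$ | $n+O(np\log R)$ | Theorem 3.1 with binary expansion |
| $p$ arbitrary integer variables | $n+O(np(p+\log n))$ | **Theorem 3.6** |

All rows concern binary queries with linear costs. The last three allow any uncertainty polytope and any number of continuous variables. The MIP of Theorem 3.6 has polynomial size, but it encodes a lattice algorithm and is not meant for direct use in a solver.

Our second result is that the term $np$ cannot be avoided under the non-uniform nondeterministic exponential time hypothesis. For polynomially bounded $n$ and mixed-binary reformulations of near-linear size, even its constant factor is optimal (Theorem 4.6). For $n=2^{o(p)}$, general integer variables save at most a logarithmic factor (Theorem 4.7). The hard instances have exponentially many constraints in $p$, with a small exponent. The lower bounds therefore concern counts that depend on $n$ and $p$ alone, as in the last row of the table.

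### 1.2 Related work

**Decision-dependent uncertainty** Paying to shrink an uncertainty set is studied in [NS18, AP24], where the solution is fixed before the scenario is known. In decision-dependent information discovery [VGY20], the adversary answers the queries. That problem has a compact MIP if the convex hull of the underlying solutions has a compact description [OPR24], and it is NP-complete already for 2-selection [CGOP26]. The complexity classes of robust integer programs are charted in [PKGH26].

**Two-stage robust optimization and $K$-adaptability** Under convex cost uncertainty, the minimax theorem replaces the last stage by its convex hull [BK17, AD22]. By Carathéodory's theorem, about $n$ last-stage solutions suffice [HKW15, BK17, SGW20, Kur24]. This gives a compact MIP for binary problems [HKW15] and membership in NP [GLW22]. Lemma 2.3 and Theorem 3.1 are these ideas with queries added, and they serve as our benchmark. For general integer variables, we know of no earlier polynomial-size reformulation whose number of integer variables is polynomial in $n$ and $p$.

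**Integer programming in fixed dimension** We use Lenstra's branching on flat directions [Len83] and control encoding lengths by basis reduction, in the spirit of [FT87]. The new step is Lemma 3.4, a flatness statement for convex combinations whose weights are known only approximately and whose worst-case scenario is unknown.

**Lower bounds** Unconditional bounds on the number of integer variables exist for formulations of fixed sets [CWZ18, LVZ22]. We instead consider arbitrary algorithms that preserve the optimal value. We borrow several ideas:

- storing many answers in one optimal value [Kre88],
- applying a reduction to its own output [PP10],
- the minimax step in nondeterministic direct product theorems [Dru13],
- identifying integer points by their residues [LVZ22, DER23].

Related limits on short certificates are proved in [DNS16] and conjectured in [Wło24]. They do not give the product $np$. Conversely, our bounds use the exact optimal value and do not settle the conjecture of [Wło24] on decision problems.

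**Structure of the paper** Section 2 fixes the model. Section 3 gives the reformulations, first for binary and then for general integer variables. Section 4 proves the lower bounds, and Section 5 lists open questions.

## 2 Controllable uncertainty for underlying mixed-integer programs

We write $d\cdot u$ for the componentwise product and take logarithms to base 2. All data are rational, matrices are stored as lists of non-zero entries, and $L$ is the encoding length of the instance.

An instance has nominal costs $c$, deviations $d$ and query costs $q$, all in $\mathbb Q^n_{\ge0}$. It also has a polytope $\mathcal U=\{u\mid Gu\le g\}\subseteq[0,1]^n$ and a hedging point $b$. A query $x\in\{0,1\}^n$ leaves the scenarios
$$\mathcal U(x)=\{u\in\mathcal U\mid u_e=b_e\text{ whenever }x_e=1\}.$$
Budgeted uncertainty [BS03] is the case $\mathcal U=\{u\in[0,1]^n\mid\sum_eu_e\le\Gamma\}$. The underlying problem is given by
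$$P=\{\xi=(y,w,z)\in\mathbb R^n\times\mathbb R^r\times\mathbb R^p\mid A\xi\ge a\},\qquad Y=\{y\mid (y,w,z)\in P,\ z\in\mathbb Z^p\}.$$
An integer variable with a cost is modeled by an equation $y_e=z_j$, so $p$ counts all integer variables. The problem with known hedging points is
$$\min_{x\in\{0,1\}^n}V(x),\qquad V(x)=q^\top x+\max_{u\in\mathcal U(x)}\ \min_{y\in Y}\ (c+d\cdot u)^\top y.\tag{KHP}$$

**Assumption 2.1.** We have $Y\neq\emptyset$ and $b\in\mathcal U$, and the system $A\xi\ge a$ contains the rows $y\ge0$.

The condition $b\in\mathcal U$ says that no query leaves the adversary without a scenario. The following standard fact lets us bound all variables.

**Observation 2.2.** For a mixed-integer linear system, one can compute in polynomial time an integer $R$ such that every linear objective with a finite infimum attains it at a point with entries in $[-R,R]$.

*Proof.* The relaxation is $Q+\operatorname{cone}(r^1,\dots,r^s)$, where the vertices of the polytope $Q$ and the integer vectors $r^i$ have polynomial length [Sch86, Theorem 10.2]. Write a feasible point as a point of $Q$ plus $\sum_i\mu_ir^i$, with at most as many non-zero $\mu_i\geq 0$ as there are variables. Subtracting $\sum_i\lfloor\mu_i\rfloor r^i$ gives a feasible point with entries of polynomially many digits before the binary point. The objective does not increase, since it is non-negative on each $r^i$. ∎

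Adding these bounds changes no value $V(x)$. After scaling $y$, $c$ and $d$, we may therefore assume that $z$ is bounded and that $0\le y\le\mathbf 1$ are rows of the system. Then $Y$ is a finite union of polytopes. The instance is *mixed-binary* if $0\le z\le\mathbf 1$ are rows as well. Let
$$F_x(y)=q^\top x+\max_{u\in\mathcal U(x)}(c+d\cdot u)^\top y .$$

**Lemma 2.3.** We have $V(x)=\min_{y\in\operatorname{conv}Y}F_x(y)$. The minimum is attained at a convex combination of at most $n$ points of $Y$.

*Proof.* The equation is the minimax theorem for the polytopes $\mathcal U(x)$ and $\operatorname{conv}Y$. Take a minimizer with the least coordinate sum. Since $F_x$ is non-decreasing, this point is not in the interior of $\operatorname{conv}Y$. It thus lies in a supporting hyperplane, where we apply Carathéodory's theorem. ∎

**Lemma 2.4.** We have
$$F_x(y)=q^\top x+(c+d\cdot b)^\top y+\min\big\{(g-Gb)^\top\theta\ \big|\ \theta\ge0,\ (G^\top\theta)_e=d_ey_e\text{ whenever }x_e=0\big\}.$$
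One can compute in polynomial time a number $\Delta$ such that, for all $x$ and all $y\in[0,1]^n$, some minimizer satisfies $\|G^\top\theta-d\cdot y\|_\infty\le\Delta$. For budgeted uncertainty, $\Delta=\max_ed_e$ suffices.

*Proof.* Substitute $u=b+s$ and dualize the LP in $s$, whose constraints are $Gs\le g-Gb$ and $s_e=0$ for $x_e=1$. A basic minimizer arises by applying the inverse of a square submatrix of $G^\top$ to a subvector of $d\cdot y$. Cramer's rule gives $\Delta$.

For budgeted uncertainty, $(G^\top\theta)_e=\theta_0+\beta_e-\alpha_e$, where $\theta_0,\beta_e,\alpha_e$ are the multipliers of the budget and of the upper and lower bounds. All have non-negative objective coefficients. For queried $e$, we can set $\alpha_e=\beta_e=0$. If $\theta_0>\max_ed_e$, we can lower $\theta_0$ and all remaining $\alpha_e$ by the excess. Then $|\theta_0-d_ey_e|\le\max_ed_e$ for all $e$. ∎

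## 3 Single-level reformulations

### 3.1 Single-level MIP with underlying mixed-binary program

**Theorem 3.1.** For a mixed-binary instance and every fixed $x\in\{0,1\}^n$, the following program has optimal value $V(x)$. Hence (KHP) is equivalent to this MIP with $n(p+1)$ binary variables.
$$\begin{aligned}
\min\quad&q^\top x+(c+d\cdot b)^\top y+(g-Gb)^\top\theta\\
\text{s.t.}\quad&-\Delta x\le G^\top\theta-d\cdot y\le\Delta x\\
&\textstyle y=\sum_{k\in[n]}y^k,\qquad\sum_{k\in[n]}\lambda_k=1\\
&A(y^k,w^k,v^k)\ge\lambda_ka&&\forall k\in[n]\\
&v^k\le z^k,\qquad\lambda_k\mathbf 1-v^k\le\mathbf 1-z^k&&\forall k\in[n]\\
&\theta,\lambda\ge0,\qquad x\in\{0,1\}^n,\qquad z^1,\dots,z^n\in\{0,1\}^p.
\end{aligned}$$

*Proof.* The third line contains $0\le v^k\le\lambda_k\mathbf 1$ and $0\le y^k\le\lambda_k\mathbf 1$. Given these rows, the fourth line is equivalent to $v^k=\lambda_kz^k$ [McC76]. So $y^k/\lambda_k\in Y$ if $\lambda_k>0$, and $y^k=0$ otherwise. The feasible vectors $y$ are therefore exactly the convex combinations of at most $n$ points of $Y$. By Lemma 2.4, minimizing over $\theta$ gives $F_x(y)$. Lemma 2.3 finishes the proof. ∎

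For $p=0$, one copy suffices, and we recover [LMM+23, Theorem 3.14] with $n$ binary variables and $O(n)$ added constraints. More generally, if $p=O(\log L)$, we can take one copy for each fixed $z\in\{0,1\}^p$ as in [Bal98]. Then only the queries are binary.

### 3.2 Flat directions for general integer variables

We now allow general integer variables. By Observation 2.2, we assume that $P$ is a polytope with entries in $[-R,R]$. The plan is to compute $V(x)$ in polynomial time from a short guess, and then to encode this computation in a MIP.

The *width* of a polytope $Z\subseteq\mathbb R^m$ along $h$ is $\max_Zh^\top\zeta-\min_Zh^\top\zeta$. Its *lattice width* is the least width along a non-zero $h\in\mathbb Z^m$. Let $H$ be a rational affine subspace that contains an integer point. The Hermite normal form gives, in polynomial time, $z^0$ and $E$ such that the integer points of $H$ are $z^0+E\,\mathbb Z^{\dim H}$. We call $\zeta$ the *lattice coordinates* of $z^0+E\zeta$.

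**Lemma 3.2.** There is an integer $\kappa\ge1$ such that the following holds for all $m\ge1$.

(a) A non-empty rational polytope in $\mathbb R^m$ without interior integer points has lattice width at most $\kappa m^2$.

(b) Let $Z\subseteq\mathbb R^m$ be a non-empty polytope, given as the projection of a rational polyhedron. One can find in polynomial time a non-zero $h\in\mathbb Z^m$ along which the width of $Z$ is at most $2^{\kappa m}$ times its lattice width.

(c) Given a rational affine subspace $H\subseteq\mathbb R^m$ and $R\in\mathbb N$, one can find in polynomial time a possibly empty affine subspace $H'\subseteq H$ that contains $H\cap\mathbb Z^m\cap[-R,R]^m$. Its encoding length is polynomial in $m$ and $\log R$.

*Proof.* Part (a) is the flatness theorem [KL88]. Lower-dimensional rational polytopes have lattice width zero.

Part (b) is the basic step of [Len83]. If $Z$ is lower-dimensional, take a normal vector of its affine hull. Otherwise approximate $Z$ by an ellipsoid within a factor polynomial in $m$ [GLS88, Section 4.6], and apply basis reduction [LLL82] to the width of the ellipsoid.

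For (c), let $H=\{z\mid Dz=f\}$. Compute an LLL-reduced basis $b_1,b_2,\dots$ of the lattice $\{(z,t)\in\mathbb Z^{m+1}\mid Dz=tf\}$, with Gram–Schmidt vectors $b_i^*$. Let $j$ be the last index with $\|b^*_j\|\le(m+1)R$, or $j=0$ if there is none. Every lattice vector of norm at most $(m+1)R$ lies in the span of $b_1,\dots,b_j$. These basis vectors have norm at most $2^{m/2}\|b_j^*\|$. Take $H'=\{z\mid(z,1)\in\operatorname{span}(b_1,\dots,b_j)\}$. ∎

We refer to the operation in (c) as *trimming*.

**Lemma 3.3.** One can compute an integer $\ell$, polynomial in $L$, with the following properties for every $x$.

- The value $V(x)$ is a fraction in $[0,2^\ell]$ with denominator at most $2^\ell$.
- There are $K\le n$ points $\xi_k^*\in P$ with integral $z^*_k$, and weights $\lambda_k^*\ge2^{-\ell}$ of sum one, such that $F_x(\sum_k\lambda_k^*y_k^*)=V(x)$.

*Proof.* Fix the integer parts of the points from Lemma 2.3. By Lemma 2.4, optimizing the weights and the weighted continuous parts is an LP of polynomial size with value $V(x)$. Take a basic optimal solution and drop the points of weight zero. ∎

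Fix $x$, an integer $K\le n$, and rationals $\sigma_1,\dots,\sigma_K>0$. Fix also rational affine subspaces $H_1,\dots,H_K\subseteq\mathbb R^p$, each containing an integer point. Put $P_k=\{\xi\in P\mid z\in H_k\}$. For $\tau\in\mathbb Q$, consider the relaxation
$$\Omega(\tau)=\Big\{(\lambda_k,\xi_k)_{k\in[K]}\ \Big|\ \xi_k\in P_k,\ \ \sigma_k\le\lambda_k\le2\sigma_k,\ \ \sum_k\lambda_k=1,\ \ F_x\Big(\sum_k\lambda_ky_k\Big)\le\tau\Big\}.$$
Let $Z_k(\tau)$ be the set of lattice coordinates of $z_k$ over all points of $\Omega(\tau)$.

By Lemma 2.4, the constraints are linear in the variables $\lambda_l$, $\lambda_l\xi_l$ and $\theta$. Dividing all these variables by $\lambda_k$, and adding $1/\lambda_k$ as a variable, keeps them linear. Hence $Z_k(\tau)$ is a polytope and the projection of an explicit polyhedron, so Lemma 3.2(b) applies to it.

The next lemma shows that if the relaxation beats the true value, then one of its points is confined to few lattice hyperplanes.

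**Lemma 3.4.** If $\Omega(\tau)\ne\emptyset$ and $\tau<V(x)$, then there is a $k$ with $\dim H_k\ge1$ such that $Z_k(\tau)$ has lattice width at most $2n\kappa p^2$.

*Proof.* Let $u^*$ be an optimal scenario for $x$, and put $f(\xi)=q^\top x+(c+d\cdot u^*)^\top y-\tau$. Since $\tau<V(x)$,
$$f(\xi)>0\quad\text{for all }\xi\in P\text{ with integral }z.\tag{1}$$
On the other hand, every point of $\Omega(\tau)$ satisfies
$$\sum_l\lambda_lf(\xi_l)\le F_x\Big(\sum_l\lambda_ly_l\Big)-\tau\le0.\tag{2}$$

Let $\eta_l=-\min_{P_l}f$, and choose $k$ to maximize $\sigma_k\eta_k$. By (2), some $\eta_l$ is non-negative, so $\eta_k\ge0$. Let $\hat\xi$ be a vertex of $P_k$ with $f(\hat\xi)=-\eta_k$. By (1), $\hat z$ is not integral. Hence $H_k$ is not a single point.

Take any point of $\Omega(\tau)$. For each $l$, we have $-\lambda_lf(\xi_l)\le\lambda_l\eta_l\le2\sigma_k\eta_k$. With (2), this gives $\lambda_kf(\xi_k)\le2(n-1)\sigma_k\eta_k$. Since $\lambda_k\ge\sigma_k$, it follows that $f(\xi_k)\le2(n-1)\eta_k$. Consequently,
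$$f\Big(\hat\xi+\frac{\xi_k-\hat\xi}{2n-1}\Big)=-\eta_k+\frac{f(\xi_k)+\eta_k}{2n-1}\le0 .$$
The point on the left lies in $P_k$, so by (1) its $z$-part is not integral. Thus, shrinking $Z_k(\tau)$ by the factor $2n-1$ towards the lattice coordinates of $\hat z$ gives a polytope without integer points. Lemma 3.2(a) yields the claim. ∎

The scenario $u^*$ appears only in the proof, so an algorithm does not need to know it.

### 3.3 Single-level MIP with underlying mixed-integer program

**Lemma 3.5.** There is a polynomial-time algorithm that takes an instance, a query $x$, and a string $\pi$ of $O(n\log L+np(p+\log n))$ bits. It always outputs a fraction in $[V(x),2^\ell]$, and for some $\pi$ it outputs $V(x)$.

*Proof.* Put $\omega=2n\kappa p^2\cdot2^{\kappa p}$. To *test* a number $\tau$, we proceed as follows.

- If $\Omega(\tau)=\emptyset$, answer *empty*.
- Otherwise apply Lemma 3.2(b) to every $Z_k(\tau)$ with $\dim H_k\ge1$. If this finds a direction $h$ of width at most $\omega$ for some $k$, answer *flat* and return $(k,h)$.
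- Otherwise answer *wide*.

By Lemma 3.4, the answer *wide* implies $\tau\ge V(x)$, for any choice of the $\sigma_k$ and $H_k$. The algorithm is the following.

1. Read $K\in[n]$ and $s\in[\ell]^K$ from $\pi$. Put $\sigma_k=2^{-s_k}$ and $H_k=\mathbb R^p$. Record the value $2^\ell$.
2. Start with $\tau^-=-1$, whose test gives *empty*, and $\tau^+=2^\ell$. Test the midpoint. Make it the new $\tau^+$ if the answer is *wide*, and the new $\tau^-$ otherwise. Repeat until $\tau^+-\tau^-<2^{-2\ell}$.
3. The interval $[\tau^-,\tau^+]$ contains at most one fraction with denominator at most $2^\ell$. If it exists, find it by continued fractions and record it.
4. If the test of $\tau^-$ gives *empty*, stop. Otherwise it returns $(k,h)$, and $h^\top\zeta$ takes at most $\omega+1$ integer values on $Z_k(\tau^-)$. Read one of them from $\pi$, intersect $H_k$ with the corresponding hyperplane, and trim. Stop if the new $H_k$ has no integer point, and go to step 2 otherwise.

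The algorithm also stops if $\pi$ encodes an invalid choice. It outputs the least recorded value.

Each return to step 2 lowers $\sum_k\dim H_k$, so there are at most $np$ returns. Trimming keeps the encoding length of each $H_k$ below a fixed polynomial. Hence the running time is polynomial. The number of bits read is $O(n\log L+np\log(\omega+1))$, as claimed.

Step 2 maintains $\tau^+\ge V(x)$. If $V(x)\ge\tau^-$, step 3 records exactly $V(x)$. Otherwise, any recorded fraction exceeds $V(x)$. So the output is never below $V(x)$.

It remains to choose $\pi$. Take $(\lambda^*,\xi^*)$ from Lemma 3.3, and choose $K$ and $s$ with $\sigma_k\le\lambda_k^*\le2\sigma_k$. We maintain $z_k^*\in H_k$ for all $k$. Suppose that a round does not record $V(x)$. Then $V(x)<\tau^-$, so $(\lambda^*,\xi^*)\in\Omega(\tau^-)$. The test of $\tau^-$ therefore gives *flat*, and the lattice coordinates of $z^*_k$ lie in $Z_k(\tau^-)$. Let $\pi$ select the hyperplane through $z_k^*$. Trimming keeps this point, so the algorithm continues with the invariant intact. This can happen at most $np$ times, so $V(x)$ is eventually recorded. ∎

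**Theorem 3.6 (Single-level MIP).** Every instance of (KHP) satisfying Assumption 2.1 can be transformed in polynomial time into a mixed-binary linear program with
$$n+O\big(np(p+\log n)\big)$$
binary variables. These include $x$, and for each fixed $x$ the optimal value is $V(x)$. In particular, the program has the same optimal value and the same optimal queries as (KHP).

*Proof.* We first remove the term $n\log L$ by a standard case distinction, cf. [Wło24, Lemma 11]. If $L<2^{p^2}$, the string in Lemma 3.5 has $O(np(p+\log n))$ bits.

Now let $L\ge2^{p^2}$. The underlying problem can be solved in time $2^{O(p^2)}$ times a polynomial [Len83, Kan87], which is polynomial in this case. It is the separation problem of the LP
$$V(x)=q^\top x+\max\{t\mid u\in\mathcal U(x),\ t\le(c+d\cdot u)^\top y\text{ for all vertices }y\text{ of }\operatorname{conv}Y\}.$$
So the ellipsoid method computes $V(x)$ in polynomial time [GLS88], with $\pi$ empty.

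In both cases, hard-wire the instance and convert the algorithm into a polynomial-size circuit of AND and NOT gates with inputs $(x,\pi)$. Let it output the binary digits $\alpha_j$ and $\beta_j$ of the numerator and the positive denominator of its result.

We encode the circuit by linear constraints as in [Val82]. Each gate gets a continuous variable $o$. A NOT gate with input $i$ gives $o=1-i$. An AND gate gives $0\le o\le i_1$, $o\le i_2$ and $o\ge i_1+i_2-1$. For binary $(x,\pi)$, these constraints force all gates to their Boolean values.

Finally, add $t\in[0,2^\ell]$ and variables $t_j=t\beta_j$. Their McCormick linearization is exact, because each $\beta_j$ is forced to $0$ or $1$. Impose $\sum_j2^jt_j=\sum_j2^j\alpha_j$ and minimize $t$. Then $t$ equals the output of the algorithm, whose minimum over $\pi$ is $V(x)$. Only $x$ and $\pi$ are declared binary. ∎

## 4 Lower bounds on the number of integer variables

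In this section, a *reformulation* is a polynomial-time algorithm that maps every mixed-binary instance with budgeted uncertainty to a MIP with the same optimal value. It has *size exponent* $\gamma\ge1$ if its output has length at most $(n+p)^{O(1)}L^\gamma$. It has *near-linear size* if this holds for every $\gamma>1$. The reformulation of Theorem 3.1 has near-linear size.

We use the non-uniform nondeterministic exponential time hypothesis, cf. [CGI+16].

**Assumption 4.1.** There is an $\varepsilon_0>0$ such that the unsatisfiable 3-CNF formulas in $N$ variables are not recognized by nondeterministic circuits of size $O(2^{\varepsilon_0N})$.

### 4.1 Packing many programs into one instance

Let $\mathcal V_B$ be the set of fractions with numerator and denominator in $[B]$.

**Lemma 4.2.** Let $\Pi_1,\dots,\Pi_n$ be mixed-binary minimization problems of length at most $\Lambda$, each with at most $p_0$ binary variables and with optimal value $t_i\in\mathcal V_B$. Let $p\ge p_0+\lceil\log n\rceil$ and $W=B^3+1$. One can build in polynomial time a mixed-binary instance of (KHP) with budgeted uncertainty, parameters $n$ and $p$, length at most $(n+p+\log B)^{O(1)}\Lambda\log\Lambda$, and optimal value
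$$\Psi_B(t)=\Big(\sum_{i\in[n]}\frac{W^i}{t_i}\Big)^{-1}.$$
The map $\Psi_B$ is injective on $\mathcal V_B^n$ and takes values in $\mathcal V_{2(WB)^n}$.

*Proof.* Write $\Pi_i$ as the minimization of $f_i^\top\xi^i$ subject to $A_i\xi^i\ge a_i$, with the first $p_0$ variables binary. Give the indices $i$ distinct codes in $\{0,1\}^{\lceil\log n\rceil}$. Use binary vectors $z$ and $z'$, padded with unused variables to total length $p$, and the constraints
$$\mu\ge0,\qquad\sum_i\mu_i=1,\qquad\sum_i\mu_i\operatorname{code}(i)=z',\qquad0\le y\le\mathbf 1,$$
$$A_i\xi^i\ge\mu_ia_i,\qquad W^iy_i\ge f_i^\top\xi^i,\qquad0\le\xi^i_j\le\mu_i,\qquad\sum_l\xi^l_j=z_j\qquad(i\in[n],\ j\in[p_0]).$$
Put $c=b=0$, $d=q=\mathbf 1$ and $\Gamma=1$.

As $z'$ is a vertex of the cube, $\mu$ is a unit vector, say with $\mu_i=1$. Then $\xi^i$ is feasible for $\Pi_i$, so $y_i\ge t_iW^{-i}$. Conversely, $t_iW^{-i}$ times the $i$-th unit vector lies in $Y$. Hence
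$$V(0)=\max_{u\ge0,\ \sum_iu_i\le1}\ \min_i\ u_it_iW^{-i}=\Psi_B(t)\le1 .$$
Any other query costs at least $1$, so $\Psi_B(t)$ is the optimal value.

For $t\ne t'$, let $i$ be the last index at which they differ. The $i$-th summands differ by at least $W^i/B^2$. The earlier ones differ in total by at most $B\sum_{l<i}W^l<W^i/B^2$. This proves injectivity. Writing the sum over a common denominator gives the range. ∎

### 4.2 Short lists of candidate values

A *table* $\Phi$ has $T$ rows, each consisting of $J-1$ 3-CNF formulas in $N$ variables, where $J=2^m$. Each formula is encoded by $O(N^3)$ bits. Let $\operatorname{first}(\Phi)\in[J]^T$ give, for each row, the position of its first satisfiable formula, or $J$ if there is none.

**Observation 4.3.** Each entry of $\operatorname{first}(\Phi)$ is the optimal value of a program with $N+m$ binary variables and length $J(N+m)^{O(1)}$.

*Proof.* Use $N$ variables for an assignment and $m$ variables for the code of a position in $[J]$, which is minimized. Consider each clause of the formula at each position $j<J$. Require that its number of true literals, plus the Hamming distance of the chosen code from the code of $j$, is at least one. ∎

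**Lemma 4.4.** Let $C$ be a nondeterministic circuit with inputs $\Phi$ and $a\in[J]^T$. Suppose that, for every $\Phi$, it accepts $a=\operatorname{first}(\Phi)$ and accepts at most $J^T/2$ vectors $a$. Then the unsatisfiable 3-CNF formulas in $N$ variables are recognized by a nondeterministic circuit of size $(|C|\,TJN)^{O(1)}$.

*Proof.* Let $D_0$ and $D_1$ be any distributions on unsatisfiable and on satisfiable formulas. Draw $a\in[J]^T$ uniformly, and order the cells of the table. In experiment $r$, fill the cells independently. Cell $(i,j)$ is drawn from $D_0$ if $j<a_i$ and it is not among the first $r$ cells. Otherwise it is drawn from $D_1$.

In experiment $0$, we have $\operatorname{first}(\Phi)=a$, so $C$ accepts. In the last experiment, $\Phi$ is independent of $a$, so $C$ accepts with probability at most $1/2$. Two consecutive experiments therefore differ in acceptance probability by at least $\eta=1/(2TJ)$. They differ in only one cell. By averaging, we can fix $a$ and all other cells to obtain a restriction $C'$ of $C$ with
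$$\Pr_{\varphi\sim D_0}[C'\text{ accepts }\varphi]-\Pr_{\varphi\sim D_1}[C'\text{ accepts }\varphi]\ge\eta .$$

Consider the finite zero-sum game in which one player picks a restriction and the other picks an unsatisfiable and a satisfiable formula. The payoff is the difference of the two acceptance indicators. By the minimax theorem, some distribution on restrictions accepts every unsatisfiable formula with probability at least $\eta$ higher than every satisfiable one.

By Hoeffding's inequality and a union bound, some sample of $O(N^3/\eta^2)$ restrictions reproduces all these probabilities within $\eta/3$. A formula is then unsatisfiable exactly if the number of accepting restrictions in the sample reaches a fixed threshold. A nondeterministic circuit checks this by guessing their witnesses. ∎

A MIP with few binary variables has few candidates for its optimal value, and each can be verified by solving an LP. The next lemma extends this to unbounded integer variables.

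**Lemma 4.5.** Let $\Pi$ be a MIP with a finite optimum, $k_1$ binary variables and $k_2$ general integer variables. There is a set $\mathcal S(\Pi)$ of at most $2^{k_1}(\kappa k_2^2+1)^{k_2}$ numbers that contains the optimal value. Given $\Pi$ and $t$, the property $t\in\mathcal S(\Pi)$ is in NP.

*Proof.* Bound all variables by Observation 2.2. A certificate for $t$ consists of values for the binary variables, an integer vector $z$ for the general ones, and at most $k_2$ directions.

The verifier fixes the binary variables and checks that the LP with $z$ fixed has value $t$. Let $Z$ be the projection to $\mathbb R^{k_2}$ of the points of the relaxation with objective at most $t$. The verifier starts with $H=\mathbb R^{k_2}$ and processes the directions in turn. Each must be a non-zero integer vector $h$, in the lattice coordinates of $H$, along which $Z\cap H$ has width at most $\kappa k_2^2$. The verifier then intersects $H$ with the hyperplane through $z$ normal to $h$, and trims. At the end, it checks that the relaxation restricted to $H$ has value $t$. Let $\mathcal S(\Pi)$ be the set of accepted numbers.

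*Size.* Put $\rho=\kappa k_2^2+1$. Suppose that $t'<t$ have certificates with the same binary values and with $z'\equiv z\pmod\rho$. Then $z'\in Z$. We follow the verification of $t$. As long as $z'\in H$, the vector $(z'-z)/\rho$ is integral and parallel to $H$. So the values of $h$ at $z'$ and $z$ differ by a multiple of $\rho$. They also differ by less than $\rho$, and hence agree. Thus $z'$ stays in $H$ to the end, which contradicts the last check. The binary values and $z\bmod\rho$ therefore determine $t$.

*The optimal value is accepted.* Let $t$ be optimal, and take the binary values and $z$ from an optimal solution. Suppose that the relaxation restricted to the current $H$ has value below $t$. Then $\dim H\ge1$. By convexity, every interior point of $Z\cap H$, relative to $H$, lifts to a point with objective below $t$. No such point is integral, so Lemma 3.2(a) provides the next direction.

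This direction can be chosen of polynomial length. If $Z\cap H$ is lower-dimensional, take a normal vector. Otherwise $Z\cap H$ contains a ball whose radius has polynomial length, which bounds $\|h\|$. Each step lowers $\dim H$, so at most $k_2$ steps are needed. ∎

### 4.3 Optimality of the number of variables

**Theorem 4.6.** Suppose that Assumption 4.1 holds. Consider a reformulation with size exponent $\gamma$ that outputs mixed-binary programs. Let $0<\delta<1/\gamma$, and let $\nu\colon\mathbb N\to\mathbb N_{\ge1}$ be polynomially bounded. Then, for infinitely many $p$, the reformulation uses more than $\delta np$ binary variables on some instance with $p$ binary variables and $n=\nu(p)$.

In particular, for near-linear size this holds for every $\delta<1$.

*Proof.* Suppose that at most $\delta np$ binary variables are used for all large $p$. Fix $\delta'$ with $\delta<\delta'<1/\gamma$, and a constant $j$ with $\delta'^j<1/2$. For large $N$, put $p_0=2N$ and, for $i\in[j]$,
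$$\bar p_i=\lfloor p_{i-1}\delta'/\delta\rfloor,\qquad n_i=\nu(\bar p_i),\qquad p_i=\lfloor\delta n_i\bar p_i\rfloor\le\delta'n_ip_{i-1}.$$
All these numbers are polynomially bounded in $N$, and each $p_i$ tends to infinity with $N$. Hence $p_{i-1}+\lceil\log n_i\rceil\le\bar p_i$ for large $N$. Lemma 4.2, followed by the reformulation, thus merges $n_i$ programs with at most $p_{i-1}$ binary variables into one program with at most $p_i$.

Put $T=n_1\cdots n_j$, $m=\lceil2\delta'^jN\rceil+1\le N$ and $J=2^m$. Given a table $\Phi$, start with its $T$ programs from Observation 4.3 and merge them in $j$ rounds. The resulting program $\Pi(\Phi)$ has at most
$$p_j\le2\delta'^jNT\le(m-1)T$$
binary variables, so $|\mathcal S(\Pi(\Phi))|\le J^T/2$.

The optimal value of $\Pi(\Phi)$ is $\Psi(\operatorname{first}(\Phi))$, where $\Psi$ is a nested composition of the maps from Lemma 4.2. The first round uses $B=J$, and each later round uses the range bound of the previous one. All these bounds have $N^{O(1)}$ bits. So $\Psi$ is injective on $[J]^T$ and computable in time $N^{O(1)}$. The nondeterministic circuit that accepts $(\Phi,a)$ if $\Psi(a)\in\mathcal S(\Pi(\Phi))$ therefore satisfies the hypothesis of Lemma 4.4.

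By induction, the programs after round $i$ have length at most $N^{O(1)}J^{\gamma^i}$. Lemma 4.4 thus gives circuits for unsatisfiability of size
$$N^{O(1)}J^{c_0\gamma^j}\le N^{O(1)}\,2^{2c_0(\gamma\delta')^jN}.$$
The exponent of $N$ depends on $j$, but the constant $c_0$ depends only on the reformulation. Since $\gamma\delta'<1$, a large enough $j$ contradicts Assumption 4.1. ∎

**Theorem 4.7.** Suppose that Assumption 4.1 holds. For every reformulation, there is a $\delta>0$ with the following property. Let $\nu\colon\mathbb N\to\mathbb N_{\ge1}$ satisfy $\log\nu(p)=o(p)$. Then, for infinitely many $p$, some instance with $p$ binary variables and $n=\nu(p)$ is mapped to a MIP with $k_1$ binary and $k_2$ general integer variables, where
$$k_1+k_2\log(k_2+1)>\delta np .$$

*Proof.* Suppose that the inequality fails for all large $p$. By Lemma 4.5, the output then satisfies $\log|\mathcal S|\le\kappa'\delta np$ with $\kappa'=2+\log\kappa$. Let $\delta<1/(4\kappa')$, and put
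$$p=2N,\qquad T=n=\nu(p),\qquad m=\lceil2\kappa'\delta N\rceil+1,\qquad J=2^m .$$
For large $N$, we have $N+m+\lceil\log n\rceil\le p$. Pack the $T$ programs of a table $\Phi$ by Lemma 4.2, and let $\Pi(\Phi)$ be the reformulation of the resulting instance. Then $|\mathcal S(\Pi(\Phi))|\le2^{(m-1)T}\le J^T/2$.

Apply Lemma 4.4 to the test $\Psi_J(a)\in\mathcal S(\Pi(\Phi))$. This gives circuits for unsatisfiability of size $(nJN)^{c_0}=2^{2c_0\kappa'\delta N+o(N)}$, where $c_0$ depends only on the reformulation. For small $\delta$, this contradicts Assumption 4.1. ∎

The condition on $\nu$ cannot be dropped. If $n\ge2^{\varepsilon p}$ for a fixed $\varepsilon>0$, then $p=O(\log L)$, and $n$ binary variables suffice by the remark after Theorem 3.1.

## 5 Conclusion and outlook

With known hedging points and binary queries, the three-level problem is a single MIP for every underlying rational mixed-integer linear program and every uncertainty polytope. The number of binary variables is polynomial in $n$ and $p$, and does not depend on the coefficients or on the ranges of the variables. For underlying mixed-binary programs, the count $n(p+1)$ is asymptotically optimal under the conditions of Theorem 4.6.

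Three questions remain open. For general integer variables, our upper and lower bounds on the number of binary variables differ by a factor of order $p+\log n$. It would also be useful to match Theorem 3.6 by a formulation that does not simulate an algorithm. Finally, we have not shown that the lower bounds persist for instances with only polynomially many constraints in $p$.
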